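# Mixture Models Meet Feedback: Tight Bounds for Learning Mixtures of Linear Dynamical Systems in Closed Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi, Liu, Moitra and Yau showed that a mixture of linear dynamical systems that is jointly non-degenerate at horizon $s$ can be learned from polynomially many trajectories of length $O(s)$, provided the inputs are white noise. We determine how far this extends when a controller adds feedback to the inputs. For stabilizing linear feedback of gain $g$ and trajectories of length $\ell$, the number of trajectories needed is $\exp(\Theta(g\sqrt{s^3/\ell}))$ up to polynomial factors, when the dimensions and conditioning parameters are bounded. Thus length $O(s)$ suffices exactly up to gain $O(\log s/s)$, and at constant gain the length must grow to $s^3/\log^2 s$. The lower bound is information-theoretic and holds for two-state oscillators under one known controller. The matching algorithm lets each component have its own unknown controller. It rests on an exactly unbiased estimator of the open-loop Markov parameters from a single closed-loop trajectory.

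## 1 Introduction

This paper is about learning a mixture of $k$ linear dynamical systems (LDS's) from unlabelled trajectories that were recorded while a controller was running. Component $i$ obeys
$$x_{t+1}=A_ix_t+B_iu_t+\eta_t,\qquad y_t=C_ix_t+D_iu_t+z_t, \tag{1}$$
with hidden state $x_t$, input $u_t$, output $y_t$ and noise $\eta_t,z_t$.

Chen and Poor [CP22] gave the first efficient algorithms for mixtures of LDS's, assuming observed states and separated components. Bakshi, Liu, Moitra and Yau [BLMY23] removed both assumptions. They require each system to be observable and controllable at some horizon $s$. They also require the first $s+1$ Markov parameters of the components to be robustly linearly independent, which they call *joint non-degeneracy*. Then polynomially many trajectories of length $6(s+1)$ suffice.

Their moment identity uses the fact that the inputs are independent of the past. Many populations cannot be observed this way: a dose is adjusted after each measurement, or a machine is tested with its regulator on. The usual model for such data is
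$$u_t=\xi_t+v_t, \tag{2}$$
where $\xi_t$ is white excitation and $v_t$ is feedback computed from past observations. For a single system, polynomial guarantees survive such feedback [LL19, LAHA20].

*How much feedback can a mixture tolerate?* For linear feedback of gain $g$ and trajectories of length $\ell$, the answer is governed by
$$\Lambda=g\sqrt{s^3/\ell}.$$

1. **A lower bound** (Theorem 2.5). Some mixtures of two-state systems satisfy every assumption of [BLMY23] on the systems, yet require $e^{\Omega(\Lambda)}$ trajectories under the known controller $v_t=-gy_{t-1}$. At length $6(s+1)$, a feedback signal of variance $O(\log^2 s/s)$ already forces superpolynomial sample complexity, although the excitation has variance one.

2. **A matching algorithm** (Theorem 2.6). In bounded dimension, $\mathrm{poly}\cdot e^{O(\Lambda)}$ trajectories suffice for every well-conditioned mixture, even if the controllers are unknown and differ between components. The right trajectory length for polynomial learning is therefore of order $s+g^2s^3/\log^2 s$.

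3. **Arbitrary policies** (Theorem 2.8). At length $6(s+1)$, possibly nonlinear feedback of total energy $\mathcal E\le s$ costs a factor $e^{\Theta(\mathcal E)}$ in the worst case. So the guarantee of [BLMY23] tolerates logarithmic feedback energy and no more.

The open-loop transfer function is a quotient of two closed-loop transfer functions. With one system, we can average over trajectories and then divide. With a mixture, averaging first would mix the components, so we must divide inside each short trajectory without introducing bias. Our bounds identify the cost of doing so.

## 2 Formal Setup and Assumptions

States, inputs and outputs have dimensions $n,p,m$. The vectors $x_0,\eta_t,z_t,\xi_t$ are independent standard Gaussians. A random vector $Y$ is *$\sigma$-subgaussian* if $\mathbb E e^{\langle b,Y\rangle}\le e^{\sigma^2\|b\|^2/2}$ for all $b$.

**Definition 2.1 (Mixture of LDS's in Closed Loop).** A trajectory of $\mathcal M=\sum_{i\le k}w_i\mathcal L_i$ is generated by drawing $i$ with probability $w_i$ and running (1) and (2) for $t=0,\dots,\ell-1$. A *policy* specifies $v_t$ as a function of $(u_\tau,y_\tau)_{\tau<t}$, and may depend on $i$. The learner sees $(\xi_t,u_t,y_t)_{t<\ell}$.

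If all components share a known policy, then $\xi$ can be computed from $(u,y)$. The open-loop model of [BLMY23] is the case $v_t=0$.

### 2.1 Assumptions for Learnability

The Markov parameters of a system are $X_0=D$ and $X_j=CA^{j-1}B$. Write $G_{\mathcal L,r}=[X_0,\dots,X_r]$. Let $O_r$ have block rows $C,CA,\dots,CA^{r-1}$, and let $Q_r=[B,AB,\dots,A^{r-1}B]$.

**Definition 2.2 (Well-Behaved Mixture [BLMY23]).** A mixture is *well-behaved* with parameters $s,\kappa,\gamma,w_{\min}$ if:

- Every weight is at least $w_{\min}$.
- Every component has $\|A\|,\|B\|,\|C\|,\|D\|\le\kappa$ and $\|B\|,\|C\|\ge1$.
- For every component, $O_s$ and $Q_s$ have rank $n$, and both $\sigma_{\max}(O_{2s})/\sigma_{\min}(O_s)$ and $\sigma_{\max}(Q_{2s})/\sigma_{\min}(Q_s)$ are at most $\kappa$.
- (Joint non-degeneracy.) $\|\sum_ic_iG_{\mathcal L_i,s}\|_F\ge\gamma$ for every unit vector $c$.

**Definition 2.3 (Stable Linear Feedback).** The feedback is *$(g,\sigma,\nu)$-stable* if, under each component $i$,
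$$v_t=\sum_{j=1}^tK_{i,j}\,y_{t-j},\qquad \sum_j\|K_{i,j}\|\le g,\qquad \mathrm{Cov}(v_0,\dots,v_{\ell-1})\preceq\sigma^2I,\qquad \mathbb E\|y_t\|^2\le\nu .$$

The covariance bound is the finite-horizon form of a bound on the closed-loop $\mathcal H_\infty$ norm, as in [LL19].

**Definition 2.4 (Accuracy [BLMY23]).** Estimates $\{\hat w_i,\hat A_i,\hat B_i,\hat C_i,\hat D_i\}_{i\le k}$ are *$\epsilon$-accurate* if, after relabelling, there are invertible $U_i$ such that
$$\|A_i-U_i^{-1}\hat A_iU_i\|,\ \ \|B_i-U_i^{-1}\hat B_i\|,\ \ \|C_i-\hat C_iU_i\|,\ \ \|D_i-\hat D_i\|,\ \ |w_i-\hat w_i|\ \le\ \epsilon .$$

Algorithms are given $k$, $n$ and the parameters of Definitions 2.2 and 2.3. We write $\mathrm{poly}$ for a fixed polynomial in $m,n,p,s,\kappa,1/\gamma,1/w_{\min},1/\epsilon,1/\delta$, and also in $g,\nu$ when the feedback is linear.

### 2.2 Our Results

**Theorem 2.5 (Lower Bound).** *Let $\ell\ge s$, $0<g\le1/4$ and $\Lambda\ge2^{16}$. There are two mixtures $\mathcal M^\pm$ with $m=p=1$, $n=2$ and $k\le\Lambda$ components, both well-behaved with $\kappa=8$, $\gamma=1$ and $w_{\min}=1/(2k)$, such that:*

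1. *No estimate is $(1/s)$-accurate for both.*
2. *The feedback $v_t=-gy_{t-1}$ (with $v_0=0$) is $(g,7,29/g)$-stable for both. In particular $\mathbb Ev_t^2\le29g$.*
3. *Under this feedback, their trajectory laws are within total variation distance $\exp(-2^{-16}\Lambda)$.*

*Hence any algorithm that is $(1/s)$-accurate with probability $2/3$ on both needs at least $\frac13\exp(2^{-16}\Lambda)$ trajectories.*

A different regulator does not help. Part 3 holds for every policy, linear or not, that keeps the outputs of our family of systems $(7/g)$-subgaussian (Lemma 5.5).

**Theorem 2.6 (Learning in Closed Loop).** *There is an absolute constant $\mathsf C$ with the following property. Let $\mathcal M$ be well-behaved, let the feedback be $(g,\sigma,\nu)$-stable, and put $\chi=p\sigma(1+\sigma)$. Given*
$$N=\mathrm{poly}\cdot\exp\big(\mathsf C\kappa^4\sqrt\chi\;\Lambda\big)$$
*trajectories of length $\ell\ge\mathsf C(1+\chi)s$, Algorithm 2 is $\epsilon$-accurate with probability $1-\delta$. It runs in time polynomial in $N$ and $\ell$, and does not need to know the controllers.*

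**Corollary 2.7 (Tight Sample Complexity).** *Fix $d\ge8$ and consider all instances with $m,n,p,\kappa,\sigma\le d$ and $1/\gamma,1/w_{\min},\nu\le s^d$. Let $N^*$ be the number of trajectories needed for accuracy $1/s$ with probability $2/3$. For $s\ge2$, $g\le1/4$ and $\ell\ge\mathsf C_ds$,*
$$2^{-16}\Lambda-2\ \le\ \log N^*\ \le\ \mathsf C_d(\Lambda+\log s),$$
*where $\mathsf C_d$ depends only on $d$.*

The corollary follows from the two theorems. The hard instances lie in this class because $2^{16}\le\Lambda\le gs$ gives $29/g\le s$ and $2k\le s$.

**Required Trajectory Length.** In this range $N^*$ is polynomial in $s$ if and only if $\ell=\Omega(g^2s^3/\log^2s)$. For example, at constant gain the lengths $\mathsf C_ds$, $s^2$ and $s^3$ require $e^{\Theta(s)}$, $e^{\Theta(\sqrt s)}$ and $s^{O(1)}$ trajectories. We do not claim that the dependence of the exponent on $p,\kappa,\sigma$ is optimal.

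**Theorem 2.8 (Arbitrary Policies).** *Let $\ell=6(s+1)$, and consider policies that always satisfy $\sum_t\|v_t\|^2\le\mathcal E$. Every well-behaved mixture can be learned to accuracy $\epsilon$, with probability $1-\delta$, using $\mathrm{poly}\cdot e^{3\mathcal E/2}$ trajectories and time, without knowing the policies.*

*Conversely, if $\mathcal E\le s$ exceeds an absolute constant, then accuracy $1/s$ requires $e^{\Omega(\mathcal E)}$ trajectories for one known policy of this kind and two mixtures as in Theorem 2.5.*

## 3 Technical Overview

**The lower bound.** We take harmonic oscillators with frequencies in $[\beta,2\beta]$, indexed by a stiffness $\theta$. Sinusoids whose frequencies are about $1/s$ apart are nearly orthogonal over $s$ steps. So about $k=\beta s$ oscillators can be jointly non-degenerate.

Feedback of gain $g\gg\beta$ overdamps all of them, and the stiffness becomes hard to see. We choose coordinates in which $\theta$ enters the likelihood only through $\beta$ times a low-pass filter of the noiseless output. The filter has bandwidth $\beta$, and the output has spectral density $O(1/g^2)$. One trajectory therefore carries Fisher information $O(\ell\beta^3/g^2)$ about $\theta$.

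If this information is a small multiple of $k$, then two priors on $\theta$ that agree on their first $k-1$ moments give laws at distance $e^{-\Omega(k)}$. Solving $\ell\beta^3/g^2\approx\beta s$ gives $k\approx\Lambda$.

**The algorithm.** Tensor decomposition applies once each trajectory supplies three successive, conditionally unbiased estimates of its own Markov parameters $G$. Correlating $y$ and $v$ with $\xi$ gives unbiased estimates of two power series $H$ and $V$, and $G=H(I+V)^{-1}$. The plug-in quotient has a bias that does not decrease with the number of trajectories.

We expand the inverse around a pilot estimate, and estimate each factor of each term on a fresh stretch of the trajectory. Only $2s+1$ coefficients matter, so the expansion terminates and the bias is exactly zero.

A term can have $2s$ factors, and giving each its own window of length $2s$ would take $\Omega(s^2)$ steps. However, the lags in a product add up to at most $2s$. We group lags into blocks and size each window by its block, so every product fits into a single segment.

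To bound the variance, we evaluate the terms with $q$ noise factors on the circle of radius $e^{-q/(2s)}$. Their size is $\big(O(1+gs/q)\sqrt{s/\ell}\big)^q$, up to polynomial factors. This is $e^{O(\Lambda)}$ for every $q$, matching the lower bound.

## 4 Related Work

The closest work is [BLMY23]. We use its assumptions, its reduction from moments to parameters, and its idea of multiplying input-output correlations from disjoint time intervals. Rui and Dahleh [RD24] give explicit rates for stable scalar-output mixtures, and Gong and Saxena [GS25] combine tensor initialization with EM. These tensor methods rely on open-loop inputs. We know of no earlier upper or lower bound for jointly non-degenerate mixtures in closed loop.

For one system, writing the plant as a quotient of closed-loop maps is the classical joint input-output method; see [FL99]. Finite-sample closed-loop guarantees appear in [LL19, LAHA20], and [AJA26] uses the recorded excitation as an instrument. For latent MDPs there are exponential lower bounds [KECM21], clustering algorithms [KTT23], and horizon thresholds under separation [CDGR24]. Our hard mixtures are easy to learn from white inputs, so their hardness comes entirely from the feedback.

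Several of our tools are standard. Moment matching underlies lower bounds for Gaussian mixtures [MV10, HP15]. The role of frequency separation is familiar from super-resolution [Moi15]. Debiasing by expansion around a pilot estimate is used in functional estimation with independent samples [RLTV08, KL23]. The upper bound in Theorem 2.8 is ordinary importance weighting [PSS00], and the new part of that theorem is its optimality.

## 5 A Hard Mixture of Oscillators

We now prove Theorem 2.5. Put $\beta=2^{-8}g\sqrt{s/\ell}$, and let $k$ be the largest odd integer not exceeding $\beta s/32=2^{-13}\Lambda$. Then $k\ge7$ and $k\ge2^{-14}\Lambda$. For $\theta\in[0,4]$, let $\mathcal L_\theta$ be the system
$$A_\theta=\begin{pmatrix}1-\theta\beta^2&\beta\\-\theta\beta&1\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix},\qquad D=0 .$$
Let $\theta_j=1+2j/k$ for $0\le j\le k$, and call the two indices $(k\pm1)/2$ *central*. The mixture $\mathcal M^\pm$ gives $\mathcal L_{\theta_j}$ the weight
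$$w_j^\pm=\frac{\mathbf 1[j\text{ is not central}]}{2(k-1)}+2^{-k}\binom kj\mathbf 1[(-1)^j=\pm1].$$

Each of the two terms sums to $1/2$. The central indices have opposite parity, so each mixture omits a different central system and has exactly $k$ components. A central binomial coefficient is at least $2^k/(k+1)$, so all nonzero weights are at least $1/(2k)$.

### 5.1 The Open-Loop Systems

**Lemma 5.1 (Non-degeneracy).** *Both mixtures are well-behaved with $\kappa=8$ and $\gamma=1$. No estimate is $(1/s)$-accurate for both.*

*Proof.* Let $\theta\in[1,3]$. The matrix $A_\theta$ has determinant $1$ and trace $2-\theta\beta^2$. Its eigenvalues are $e^{\pm\mathrm i\omega}$, where $\omega=2\arcsin(\beta\sqrt\theta/2)\in[\beta,2\beta]$. It is diagonalized by
$$U=\begin{pmatrix}1&1\\\mu&\bar\mu\end{pmatrix},\qquad\mu=\mathrm i\sqrt\theta\,e^{-\mathrm i\omega/2}.$$
The condition number of $U$ is at most
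$$\frac{\|U\|_F^2}{|\det U|}=\frac{1+\theta}{\sqrt\theta\cos(\omega/2)}\le3 .$$
We have $CU=(1,1)$. Since $B$ is real, $U^{-1}B=(b,\bar b)^\top$ for some $b$ with $b+\bar b=1$. Thus $|b|\ge1/2$ and
$$CA_\theta^tB=be^{\mathrm it\omega}+\bar be^{-\mathrm it\omega}.$$

Write $\omega_j,b_j$ for the values at $\theta_j$. Since $d\omega/d\theta\ge\beta/4$, the numbers $\pm\omega_j$ are separated by at least $\beta/(2k)\ge16/s$. By Fact A.2, a Vandermonde matrix with $r\ge s$ rows on any of these frequencies has squared singular values in $[r-s/2,\,r+s/2]$. So for a unit vector $c$,
$$\Big\|\sum_jc_jG_{\mathcal L_{\theta_j},s}\Big\|_F^2\ge\frac s2\sum_j2c_j^2|b_j|^2\ge\frac s4\ge1 .$$

The matrix $O_rU$ is such a Vandermonde matrix. So is $(U^{-1}Q_r)^\top$, after its columns are divided by $b$ and $\bar b$. Both ratios in Definition 2.2 are therefore at most $3\sqrt5<8$. Also $\|A_\theta\|\le3$, $\|B\|=\sqrt2$ and $\|C\|=1$.

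Suppose an estimate is $(1/s)$-accurate for both mixtures. Their supports differ, so some $\hat A$ is matched to $A_{\theta_j}$ and to $A_{\theta_{j'}}$ with $j\ne j'$. By the Bauer–Fike theorem, each eigenvalue of $\hat A$ is within $3/s$ of both $\{e^{\pm\mathrm i\omega_j}\}$ and $\{e^{\pm\mathrm i\omega_{j'}}\}$. These sets are at distance at least $(2/\pi)(16/s)>6/s$, a contradiction. ∎

### 5.2 Closing the Loop

View scalar signals as vectors in $\mathbb R^\ell$. Let $Z$ be the delay matrix, so $(Zy)_t=y_{t-1}$ and $(Zy)_0=0$. Define $P=I-(1-\beta)Z$ and the low-pass filter
$$F=\beta ZP^{-1}=\sum_{j\ge1}\beta(1-\beta)^{j-1}Z^j .$$
Then
$$\|F\|\le1,\qquad\|F\|_F^2\le\beta\ell,\qquad P^{-1}(I-Z)=I-F. \tag{3}$$
Let $a\in\mathbb R^\ell$ list the first coordinate of the state, so that $y=a+z$.

**Lemma 5.2 (Eliminating the Second State).** *Under $\mathcal L_\theta$ and any policy,*
$$(I-Z)(I-F)a+\theta\beta Fa-Zu=\mathbf e, \tag{4}$$
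*where $\mathbf e\sim N(0,\Gamma)$ is independent of $(\xi,z)$. The matrix $\Gamma$ does not depend on $\theta$, and $\frac12I\preceq\Gamma\preceq5I$.*

*Proof.* Let $a'$ list the second coordinate of the state. Let $\eta^{(1)},\eta^{(2)}$ list the two coordinates of $(x_0,\eta_0,\dots,\eta_{\ell-2})$. Then (1) reads
$$(I-Z)a=-\theta\beta^2Za+\beta Za'+Zu+\eta^{(1)},\qquad(I-Z)a'=-\theta\beta Za+Zu+\eta^{(2)}.$$
Multiply the first equation by $I-Z$ and substitute the second:
$$(I-Z)^2a+\theta\beta^2Za=ZPu+(I-Z)\eta^{(1)}+\beta Z\eta^{(2)}.$$
Applying $P^{-1}$ gives (4) with $\mathbf e=(I-F)\eta^{(1)}+F\eta^{(2)}$. For a unit vector $b$, we have $b^\top\Gamma b=\|b-F^\top b\|^2+\|F^\top b\|^2\in[\frac12,5]$. ∎

**Lemma 5.3 (Stability).** *Under $v=-gZy$ and any $\theta\in[0,4]$, the vector $y$ is a centered Gaussian with $\mathrm{Cov}(y)\preceq(7/g)^2I$ and $\mathbb Ey_t^2\le29/g$.*

*Proof.* Since $(I-Z)F=\beta Z(I-F)$, equation (4) becomes
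$$(M+\beta R)a=Z\xi-gZ^2z+\mathbf e,\qquad M=I-Z+gZ^2,\quad R=\theta F-Z(I-F).$$
The right side has covariance at most $7I$, and $\|R\|\le6$.

Because $g\le1/4$, we can factor $1-\zeta+g\zeta^2=(1-r_1\zeta)(1-r_2\zeta)$ with $r_1,r_2\in(0,1)$. Its reciprocal $\sum_jc_j\zeta^j$ therefore has $c_j\ge0$ and $\sum_jc_j=1/g$. The recurrence $c_j=c_{j-1}-gc_{j-2}$ with $c_0=c_1=1$ gives $c_j\le1$. So $\|M^{-1}\|\le1/g$, and each row of $M^{-1}$ has squared norm at most $1/g$.

Now $\|\beta RM^{-1}\|\le6\beta/g\le1/2$. Hence
$$Ma=(I+\beta RM^{-1})^{-1}(Z\xi-gZ^2z+\mathbf e)$$
has covariance at most $28I$. This gives $\mathrm{Cov}(a)\preceq(28/g^2)I$ and $\mathbb Ea_t^2\le28/g$. The claims follow because $\sqrt{28}/g+1\le7/g$ and $z_t$ is independent of $a_t$. ∎

### 5.3 Indistinguishability

Call a policy *regulating* if it is the same for all $\theta\in[0,4]$ and makes $y$ a $(7/g)$-subgaussian vector under each $\mathcal L_\theta$. Fix such a policy. By Hölder's inequality, $a=y-z$ is $(8/g)$-subgaussian.

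Given $(\xi,z)$, the input $u_t$ is a function of $a_0,\dots,a_{t-1}$ that does not involve $\theta$. Let $\mathbf e_\theta(a)$ denote the left side of (4). Its $t$-th coordinate is $a_t$ plus a function of earlier coordinates. So $a\mapsto\mathbf e_\theta(a)$ is a bijection that preserves Lebesgue measure. It follows that $(a,\xi,z)$ has density
$$f_\theta=\det(2\pi\Gamma)^{-1/2}\exp\big(-\tfrac12\mathbf e_\theta^\top\Gamma^{-1}\mathbf e_\theta\big)$$
with respect to Lebesgue measure times the law of $(\xi,z)$. Since $\mathbf e_\theta$ is affine in $\theta$, this formula is an entire function of $\theta$.

**Lemma 5.4 (Complex Stiffness).** *If $\theta\in\mathbb C$ and $|\theta-2|\le2$, then $\|f_\theta\|_{L^1}\le e^{(k+2)/4}$.*

*Proof.* Write $\theta=\theta'+\mathrm i\theta''$, so $\theta'\in[0,4]$ and $|\theta''|\le2$. Since $\mathbf e_\theta=\mathbf e_{\theta'}+\mathrm i\theta''\beta Fa$ and $\Gamma^{-1}\preceq2I$,
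$$|f_\theta|=f_{\theta'}\exp\big(\tfrac12(\theta''\beta)^2(Fa)^\top\Gamma^{-1}Fa\big)\le f_{\theta'}\exp\big(4\beta^2\|Fa\|^2\big).$$
Apply Fact A.3 under $\mathcal L_{\theta'}$ with $\lambda=4\beta^2$. Its hypothesis holds because $2\lambda(8/g)^2=2^{-7}s/\ell\le1/2$. By (3),
$$\log\|f_\theta\|_{L^1}\le2^{-7}\frac s\ell\cdot\beta\ell=\frac{\beta s}{128}\le\frac{k+2}4 .\qquad∎$$

**Lemma 5.5 (Total Variation).** *Under any regulating policy, the trajectory laws of $\mathcal M^+$ and $\mathcal M^-$ are within total variation distance $e^{-k/4}$.*

*Proof.* The trajectory is a fixed function of $(a,\xi,z)$, so it suffices to compare the laws of this triple. Expand $f_\theta=\sum_r\psi_r\cdot(\theta-2)^r$ pointwise. Cauchy's formula on $|\theta-2|=2$ and Lemma 5.4 give $\|\psi_r\|_{L^1}\le2^{-r}e^{(k+2)/4}$.

The numbers $w_j^+-w_j^-=(-1)^j2^{-k}\binom kj$ form a $k$-th finite difference, and their absolute values sum to $1$. Thus $\sum_j(w_j^+-w_j^-)(\theta_j-2)^r$ vanishes for $r<k$, and has modulus at most $1$ for all $r$. The distance is at most
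$$\frac12\sum_{r\ge k}2^{-r}e^{(k+2)/4}=2^{-k}e^{(k+2)/4}\le e^{-k/4}.\qquad∎$$

*Proof of Theorem 2.5.* Lemma 5.1 gives well-behavedness and part 1. Lemma 5.3 gives part 2 and shows that the controller is regulating. Lemma 5.5 gives part 3, since $k/4\ge2^{-16}\Lambda$. By part 1, a successful algorithm distinguishes the two mixtures with advantage $1/3$. The laws of $N$ trajectories are within distance $Ne^{-k/4}$, so $N\ge\frac13e^{k/4}$. ∎

## 6 Moment Statistics in Closed Loop

We turn to Theorem 2.6. Condition on the component and drop its index. Define the formal power series
$$G=\sum_{j\ge0}X_j\zeta^j,\qquad K=\sum_{j\ge1}K_j\zeta^j,\qquad S=I-KG,\qquad V=S^{-1}-I,\qquad H=GS^{-1}.$$
The inverse exists because $S$ has constant term $I$. Note that $V_0=0$, $S=(I+V)^{-1}$ and $G=HS$.

Let $\mathcal F_\tau$ be generated by $x_0$, all the $\eta_t$ and $z_t$, and $\xi_0,\dots,\xi_{\tau-1}$. Everything observed before time $\tau$ is $\mathcal F_\tau$-measurable.

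**Fact 6.1 (Cross-Covariance with the Excitation).** $\mathbb E[v_{\tau+j}\xi_\tau^\top\mid\mathcal F_\tau]=V_j$ *and* $\mathbb E[y_{\tau+j}\xi_\tau^\top\mid\mathcal F_\tau]=H_j$.

*Proof.* As generating functions, $y=Gu+y^0$ with $y^0$ measurable with respect to $\mathcal F_0$, and $u=\xi+Ky$. Solving these equations shows that $v-V\xi$ and $y-H\xi$ are $\mathcal F_0$-measurable. Given $\mathcal F_\tau$, the vectors $\xi_\tau,\xi_{\tau+1},\dots$ are independent standard Gaussians, so only the coefficient of $\xi_\tau$ contributes. ∎

From now on put $h=2s$ and work modulo $\zeta^{h+1}$.

**Claim 6.2 (Growth of $S$).** $\|S_j\|\le g\kappa^4$ *for* $1\le j\le h$.

*Proof.* For $t\le s$, the matrix $O_sA^t$ is a submatrix of $O_{2s}$, so $\|A^t\|\le\kappa$. Hence $\|A^t\|\le\kappa^2$ for $t\le h$, and $\|X_j\|\le\kappa^4$ for $j\le h$. Now use $S_j=-\sum_{r=1}^jK_rX_{j-r}$. ∎

For an interval of times $T$ and a set of lags $J\subseteq[h]$, define
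$$\hat V_{T,J}=\frac1{|T|}\sum_{\tau\in T}\sum_{j\in J}v_{\tau+j}\xi_\tau^\top\zeta^j,\qquad V_J=\sum_{j\in J}V_j\zeta^j,\qquad\Delta_{T,J}=\hat V_{T,J}-V_J .$$
We say that this statistic *occupies* the interval $[\min T,\ \max T+\max J]$. It is zero if $J$ is empty. By Fact 6.1, its mean given $\mathcal F_{\min T}$ is $V_J$.

## 7 Algorithm

The first routine turns one segment of a trajectory into an unbiased estimate of $G$. Put $L=\lfloor\ell/12\rfloor$.

> **Algorithm 1 (Unbiased Markov Parameters).**
>
> **Input:** A segment of $2L+7h+1$ time steps, indexed from $0$.
>
> **Operation:**
>
> 1. Let $T_0=\{0,\dots,L-1\}$. Compute the pilot estimates $\hat V=\hat V_{T_0,[h]}$ and $\hat S=(I+\hat V)^{-1}$.
> 2. For each $t\in[h]$, put $b=\lceil h/t\rceil$, $d=\lceil L/t\rceil$ and $J_c=\{j\in[h]:(c-1)b<j\le cb\}$. A *pattern* is a tuple $(c_1,\dots,c_t)$ of positive integers with sum at most $2t$. Given a pattern, let $T_r$ consist of the $d$ consecutive times starting at
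> $$L+h+(r-1)d+(c_1+\dots+c_{r-1})b .$$
> Compute
> $$Y_t=\sum_{\text{patterns}}\hat S\prod_{r=1}^t\Big[\big(\hat V_{T_0,J_{c_r}}-\hat V_{T_r,J_{c_r}}\big)\hat S\Big].$$
> 3. Set $\tilde S=\hat S+Y_1+\dots+Y_h$.
> 4. With $\tau=2L+6h$, set $\hat H=\sum_{j=0}^hy_{\tau+j}\xi_\tau^\top\zeta^j$.
>
> **Output:** $\tilde G=\hat H\tilde S$.

Within each pattern, the pilot and the statistics $\hat V_{T_r,J_{c_r}}$ occupy successive disjoint intervals. They all end before time $L+h+td+2tb\le2L+6h$, when $\hat H$ begins.

There are $\binom{2t}t$ patterns, but we need not list them. The interval $T_r$ depends only on $r$ and the partial sum $c_1+\dots+c_{r-1}$. Dynamic programming over these pairs computes $Y_t$ with $O(t^3)$ multiplications of series.

The second routine estimates the moment tensors
$$\Pi_r=\sum_iw_i\,\mathrm{vec}(G_{\mathcal L_i,2s})^{\otimes r},\qquad r=1,2,3 .$$

> **Algorithm 2 (Learning a Mixture in Closed Loop).**
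>
> **Input:** $N$ trajectories of length $\ell\ge90s$.
>
> **Operation:**
>
> 1. On each trajectory, run Algorithm 1 on three successive disjoint segments. Flatten the results to vectors $\tilde G^{(1)},\tilde G^{(2)},\tilde G^{(3)}$.
> 2. For $r=1,2,3$, let $\hat\Pi_r$ be the average of $\tilde G^{(1)}\otimes\dots\otimes\tilde G^{(r)}$ over the trajectories.
> 3. Apply tensor decomposition and the Ho–Kalman algorithm to $\hat\Pi_1,\hat\Pi_2,\hat\Pi_3$ (Fact A.1).
>
> **Output:** The resulting weights and systems.

The three segments fit because $3(2L+7h+1)\le\ell/2+42s+3\le\ell$.

## 8 Analysis

In Sections 8.1 and 8.2 we assume the hypotheses of Theorem 2.6, with $\mathsf C$ sufficiently large.

### 8.1 Unbiasedness

**Lemma 8.1 (Exact Unbiasedness).** *If the segment starts at time $\tau_0$, then $\mathbb E[\tilde G\mid\mathcal F_{\tau_0}]=G$.*

*Proof.* All quantities are polynomials in Gaussians, so they are integrable. Condition on $\mathcal F_{\tau_0+L+h}$, which fixes the pilot. In each pattern, take conditional expectations of the remaining statistics from last to first. They occupy disjoint intervals, so this replaces each $\hat V_{T_r,J_{c_r}}$ by $V_{J_{c_r}}$.

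We may now extend the sum to all tuples of positive integers. Indeed, if $\sum_rc_r>2t$, then every monomial in the product has degree greater than $\sum_r(c_r-1)b>h$, so the product vanishes. The sets $J_c$ partition $[h]$. Hence the conditional mean of $Y_t$ is $\hat S(\Delta\hat S)^t$, where $\Delta=\hat V-V$.

Since $\zeta$ divides $\Delta$, the geometric series terminates:
$$\sum_{t=0}^h\hat S(\Delta\hat S)^t=(\hat S^{-1}-\Delta)^{-1}=(I+V)^{-1}=S .$$
So $\tilde S$ has conditional mean $S$. It is determined before $\hat H$ begins, and Fact 6.1 then gives $\mathbb E[\hat H\tilde S\mid\mathcal F_{\tau_0}]=HS=G$. ∎

### 8.2 Bounding the Moments

Statistics on disjoint intervals are still dependent. Applying Hölder's inequality to them one at a time would lose the sharp exponent, so we bound their errors jointly.

**Lemma 8.2 (Joint Noise Bound).** *Let $1\le t\le q\le h$, and let $\zeta\in\mathbb C$ have $|\zeta|=e^{-q/h}$. Suppose the statistics $\hat V_{T_r,J_r}$, $r\in[t]$, occupy disjoint intervals and $|T_r|\ge L/t$. Then, for an absolute constant $\mathsf C_1$,*
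$$\Big\|\sum_{r=1}^t\|\Delta_{T_r,J_r}(\zeta)\|\Big\|_{L^{12q}}\le\mathsf C_1\,t\sqrt{\chi s/\ell}.$$

*Proof.* We treat the real parts, as the imaginary parts are handled identically. Let $\mathcal N$ be a $\frac14$-net of the unit sphere of $\mathbb R^p$ with at most $9^p$ points. Every real $p\times p$ matrix $E$ satisfies $\|E\|\le2\max_{a,b\in\mathcal N}a^\top Eb$ [Ver18, Section 4.4]. So the sum is at most twice the maximum of at most $81^{pt}$ variables of the form
$$Q=\sum_ra_r^\top\mathrm{Re}\big(\Delta_{T_r,J_r}(\zeta)\big)b_r=v^\top W\xi-\mathbb E[v^\top W\xi].$$
Here $v$ and $\xi$ are the stacked signals. For $\tau\in T_r$ and $j\in J_r$, the $(\tau+j,\tau)$ block of $W$ is $|T_r|^{-1}\mathrm{Re}(\zeta^j)a_rb_r^\top$. All other blocks are zero.

Different values of $r$ use disjoint rows and disjoint columns of $W$. For fixed $r$ and $j$, the blocks form a matrix of norm at most $|\zeta|^j/|T_r|$. Since $\sum_{j\ge1}|\zeta|^{2j}\le\sum_{j\ge1}|\zeta|^j\le h/q$,
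$$\|W\|\le\frac{th}{Lq},\qquad\|W\|_F^2\le\frac{t^2h}{Lq}.$$

By Definition 2.3, we can write $v=\sigma P_1\mathbf g$ and $\xi=P_2\mathbf g$, where $\mathbf g$ is standard Gaussian and $\|P_1\|,\|P_2\|\le1$. Fact A.4, applied to $\sigma P_1^\top WP_2$, gives
$$\|Q\|_{L^{12pq}}=O\Big(\sigma t\big(\sqrt{ph/L}+ph/L\big)\Big)=O\big(t\sqrt{\chi s/\ell}\big).$$
The last step uses $h/L=O(s/\ell)$ and $\chi s\le\ell$. Taking the maximum multiplies this norm by at most $81^{pt/(12pq)}<2$. Finally, the $L^{12q}$ norm is at most the $L^{12pq}$ norm. ∎

**Lemma 8.3 (Moments of the Estimator).** *Every entry of every coefficient of $\tilde G$ has $L^6$ norm at most $\mathrm{poly}\cdot\exp\big(O(\kappa^4\sqrt\chi\,\Lambda)\big)$.*

*Proof.* Substitute $\hat S=(S^{-1}+\Delta)^{-1}=\sum_{a\ge0}S(-\Delta S)^a$ into the definition of $\tilde S$. This writes $\tilde S$ as a sum of *words*
$$SE_1SE_2\cdots E_qS .$$
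In a word, some $t\le q$ of the factors $E_i$ are the differences $\Delta_{T_0,J_{c_r}}-\Delta_{T_r,J_{c_r}}$ from one pattern. The others equal $-\Delta_{T_0,[h]}$. A word is determined by the $t$ positions and the pattern, so there are $\sum_t\binom qt\binom{2t}t\le5^q$ words of length $q$. Each $E_i$ is divisible by $\zeta$, so only $q\le h$ matters.

Fix a word with $1\le q\le h$. Regard it as an ordinary polynomial, with $S$ truncated to degree $h$. This does not change its coefficients up to degree $h$. Put $x=g\kappa^4h$ and fix $\zeta$ with $|\zeta|=e^{-q/h}$. Claim 6.2 gives $\|S(\zeta)\|\le1+x/q$.

Apply Lemma 8.2 separately to each of the $q$ errors on $T_0$, and jointly to the $t$ errors on $T_1,\dots,T_t$. This gives
$$\Big\|\sum_{i=1}^q\|E_i(\zeta)\|\Big\|_{L^{12q}}\le2\mathsf C_1q\sqrt{\chi s/\ell}.$$
By the inequality of arithmetic and geometric means,
$$\Big\|\prod_{i=1}^q\|E_i(\zeta)\|\Big\|_{L^{12}}\le\big(2\mathsf C_1\sqrt{\chi s/\ell}\big)^q .$$
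Now use Cauchy's formula on this circle and Minkowski's inequality. Since $|\zeta|^{-h}=e^q$, each coefficient of degree at most $h$ has $L^{12}$ norm at most
$$e^q(1+x/q)^{q+1}\big(2\mathsf C_1\sqrt{\chi s/\ell}\big)^q .$$

Let $\alpha=10e\,\mathsf C_1\sqrt{\chi s/\ell}$, which is at most $1$ by the assumption on $\ell$. The words of length $q$ together contribute at most
$$(1+x)(\alpha+\alpha x/q)^q\le(1+x)e^{\alpha x}.$$
The word $S$ of length zero obeys the same final bound. So each coefficient of $\tilde S$ has $L^{12}$ norm at most $(h+1)(1+x)e^{\alpha x}$, where $\alpha x=20e\,\mathsf C_1\kappa^4\sqrt\chi\,\Lambda$.

Each coefficient of $\hat H$ is an outer product of two Gaussian vectors and has $L^{12}$ norm $O(\sqrt{\nu p})$. Hölder's inequality completes the proof. ∎

*Proof of Theorem 2.6.* Condition on the component $i$, and apply Lemma 8.1 to the three segments from last to first. The mean of $\tilde G^{(1)}\otimes\dots\otimes\tilde G^{(r)}$ is then $\mathrm{vec}(G_{\mathcal L_i,2s})^{\otimes r}$. Averaging over $i$ gives $\mathbb E\hat\Pi_r=\Pi_r$. By Lemma 8.3, Hölder's inequality and the independence of the trajectories,
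$$\mathbb E\|\hat\Pi_r-\Pi_r\|_F^2\le\frac{\mathrm{poly}\cdot\exp\big(O(\kappa^4\sqrt\chi\,\Lambda)\big)}N .$$
For the stated $N$, Markov's inequality gives the precision required by Fact A.1 with probability $1-\delta/2$. We apply that fact with failure probability $\delta/2$. The running time follows from the dynamic program in Section 7. ∎

**Remark 8.4.** Suppose every component has $\sum_{j\le h}\|X_j\|\le\rho$. Then $\|S(\zeta)\|\le1+g\rho$ on the unit disc. The same proof gives polynomial sample complexity once $\ell\ge\mathsf C\big(1+\chi(1+g\rho)^2\big)s$. So the slowly decaying impulse responses in Section 5 are essential to the lower bound on the length.

### 8.3 Arbitrary Policies

*Proof of Theorem 2.8.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^p$. For each component, the joint density of states, inputs and outputs involves the policy only through the factors $\varphi(u_t-v_t)$. The likelihood ratio of open loop to closed loop is therefore the observable quantity
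$$R=\prod_t\frac{\varphi(u_t)}{\varphi(\xi_t)}=\exp\Big(-\sum_t\langle\xi_t,v_t\rangle-\frac12\sum_t\|v_t\|^2\Big).$$
Since $v_t$ is determined before $\xi_t$ is drawn, $R^3\exp(-3\sum_t\|v_t\|^2)$ has mean one. Thus $\mathbb ER^3\le e^{3\mathcal E}$.

Consider the three series $\sum_{j\le h}y_{\tau+j}u_\tau^\top\zeta^j$ for $\tau=0,\,h+1,\,2h+2$. In open loop, Fact 6.1 shows that the tensor product of the first $r$ of them has mean $\Pi_r$. Each entry $f$ of this product has $\mathbb E_{\rm open}f^4\le\mathrm{poly}$, because $\|A^t\|\le\kappa^{12}$ for $t\le\ell\le12s$. In closed loop, $\mathbb E[Rf]=\mathbb E_{\rm open}f$ and
$$\mathbb E[R^2f^2]=\mathbb E_{\rm open}[Rf^2]\le(\mathbb ER^3)^{1/2}(\mathbb E_{\rm open}f^4)^{1/2}\le\mathrm{poly}\cdot e^{3\mathcal E/2}.$$
Averaging $Rf$ over the trajectories and applying Fact A.1 proves the upper bound.

For the lower bound, apply Theorem 2.5 with $g=\mathcal E/(1400s)$, so that $\Lambda=\Omega(\mathcal E)$. Under each component, $v$ is a centered Gaussian whose covariance has norm at most $49$ and trace at most $29g\ell\le\mathcal E/4$. Fact A.3 with $\lambda=1/196$ and Markov's inequality give $\Pr[\|v\|^2>\mathcal E]\le e^{-\mathcal E/392}$.

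Now switch the controller off at the first step where it would exceed the budget $\mathcal E$. This changes each trajectory law by at most $e^{-\mathcal E/392}$ in total variation. The two mixtures therefore remain within distance $e^{-\Omega(\mathcal E)}$, and we conclude as in Theorem 2.5. ∎

## A Appendix: Standard Tools

**Fact A.1 (From Moments to Parameters [BLMY23, AGH+14, OO19]).** *There is a polynomial-time algorithm that, given $\Pi_1,\Pi_2,\Pi_3$ of a well-behaved mixture to Frobenius error $1/\mathrm{poly}$, is $\epsilon$-accurate with probability $1-\delta$.*

This is the reduction used in [BLMY23, Section 7], and it can be implemented as follows. Joint non-degeneracy gives $\sigma_k(\Pi_2)\ge w_{\min}\gamma^2$. Whitening and the robust tensor power method [AGH+14, Section 4.3 and Theorem 5.1] then recover each $w_i$ and $G_{\mathcal L_i,2s}$ to inverse-polynomial error. Definition 2.2 gives $\sigma_{\min}(O_s),\sigma_{\min}(Q_s)\ge1/\kappa$. So the stable Ho–Kalman algorithm [OO19] recovers each system, up to a similarity transform whose norm and inverse norm are polynomially bounded.

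**Fact A.2 (Separated Frequencies [MV74]).** *If the $\omega_j$ are separated by at least $\delta$ modulo $2\pi$, then for all complex $c_j$,*
$$\Bigg|\sum_{t=0}^{r-1}\Big|\sum_jc_je^{\mathrm it\omega_j}\Big|^2-r\sum_j|c_j|^2\Bigg|\le\frac{2\pi}\delta\sum_j|c_j|^2 .$$

**Fact A.3 (Subgaussian Quadratic Forms [HKZ12]).** *If $Y$ is $\sigma$-subgaussian, $\lambda\ge0$ and $2\lambda\sigma^2\|F\|^2\le1/2$, then $\mathbb Ee^{\lambda\|FY\|^2}\le\exp(2\lambda\sigma^2\|F\|_F^2)$.*

*Proof.* For an independent standard Gaussian $\mathbf g$,
$$\mathbb Ee^{\lambda\|FY\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle\mathbf g,FY\rangle}\le\mathbb Ee^{\lambda\sigma^2\|F^\top\mathbf g\|^2}=\det(I-2\lambda\sigma^2FF^\top)^{-1/2}.$$
Now use $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. ∎

**Fact A.4 (Hanson–Wright, Moment Form; see [Ver18, Section 6.2]).** *For a standard Gaussian vector $\mathbf g$, a real square matrix $W$ and $r\ge1$,*
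$$\big\|\mathbf g^\top W\mathbf g-\mathrm{tr}\,W\big\|_{L^r}=O\big(\sqrt r\,\|W\|_F+r\|W\|\big).$$
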